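\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\F{\mathbb F}\def\R{\mathbb R}\def\C{\mathbb C}
\def\E{\mathbb E}\def\P{\mathbb P}\def\ii{\mathrm i}
\def\cS{\mathcal S}\def\cX{\mathcal X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Gaussian $\ell_1$-optimization strong and sectional thresholds\\ for random Hadamard and Fourier submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study under-determined linear systems with sparse solutions when all dimensions are proportional. The strong threshold of $\ell_1$-minimization is the largest sparsity at which every vector is recovered, and the sectional threshold is its analogue for a fixed support. Fine estimates of these thresholds, such as Stojnic's lifted bounds, are proved for Gaussian matrices. They can fail for fast transforms: if a fixed fraction of the rows of the $n\times n$ Walsh--Hadamard matrix is removed, in any way, the strong threshold drops to $o(n)$. We show that sampling the columns as well as the rows removes the entire discrepancy. Let $A$ be a uniformly random $m\times n$ submatrix of an $N\times N$ Hadamard, Fourier, Hartley or cosine matrix, where $N/n\to\infty$ arbitrarily slowly. Then the strong and sectional thresholds of $A$ equal those of a Gaussian matrix up to $o(n)$. In the real case, with random column signs, so does the strong threshold for non-negative vectors. Hence a single fast transform, specified by $O(n)$ bits, comes arbitrarily close to the Gaussian worst-case performance. These results follow from a universality theorem for the null space of $A$ that is two-sided and requires no convexity. They hold even though the restricted isometry constants of $A$ need not be the Gaussian ones.
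\end{abstract}

\noindent{\bf Index Terms: $\ell_1$-minimization; strong and sectional thresholds; universality; Hadamard and Fourier matrices.}

\section{Introduction}\label{sec:intro}

Let $\F$ be $\R$ or $\C$. We are given an $m\times n$ matrix $M$ and a vector $y=Mx$, where $x\in\F^n$ has at most $k$ nonzero entries. The standard way to look for $x$ is to solve
\begin{equation}\label{eq:l1}
\min\|x'\|_1\quad\text{subject to}\quad Mx'=y.
\end{equation}
We say that $M$ \emph{recovers} $x$ if $x$ is the unique solution. We work in the linear regime $m/n\to\alpha\in(0,1)$.

The \emph{strong threshold} $k_{str}(M)$ is the largest $k$ such that $M$ recovers all $k$-sparse vectors. The \emph{sectional threshold} $k_{sec}(M)$ is the largest $k$ such that $M$ recovers all vectors supported on $[k]=\{1,\dots,k\}$. The \emph{weak threshold} concerns one support with one sign pattern. For $\F=\R$, we write $k^+_{str}(M)$ for the strong threshold when $x\ge0$ and the constraint $x'\geq0$ is added to \eqref{eq:l1}.

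Let $G$ be an $m\times n$ matrix with independent standard Gaussian entries in $\F$. Over $\R$, its strong threshold is proportional to $n$ \cite{CT05}. Donoho \cite{Don06} and Donoho and Tanner \cite{DT05} located its weak thresholds and bounded the others from below. Stojnic gave a probabilistic treatment in \cite{Sto09}. He improved the strong and sectional bounds by an exponential ``lifting'' of Gordon's comparison in \cite{Sto13}, and proposed a full hierarchy of liftings in \cite{Sto23}. We restate one of his results as a benchmark.

\begin{theorem}[Strong threshold, lifted lower bound; {\cite[Theorem 6]{Sto13}}]\label{thm:lift}
Let $\F=\R$ and let $h$ be standard normal. For $c>0$, $\gamma>c/2$ and $\nu_1,\nu_2\ge0$, put $\hat\gamma=(c-\sqrt{c^2+4\alpha})/4$ and
\[
t(h)=\max\Big(\frac{(|h|+\nu_1)^2}{4\gamma}-\nu_2,\ \frac{(|h|-\nu_1)_+^2}{4\gamma}+\nu_2\Big).
\]
If some choice of these parameters gives
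\[
-\frac c2+\gamma+\nu_2(2\beta-1)+\frac1c\log\E e^{ct(h)}+\hat\gamma-\frac{\alpha}{2c}\log\Big(1-\frac{c}{2\hat\gamma}\Big)<0,
\]
then $k_{str}(G)\ge\lfloor\beta n\rfloor$ with probability tending to one.
\end{theorem}

The conclusion of \cite{Sto13} asserts that such results extend to many other random models. The models of most practical interest are subsampled fast transforms, and for them the weak and strong thresholds behave very differently.

Universality of the \emph{weak} threshold was observed in \cite{DT09}. It was proved for independent entries in \cite{BLM,OT}. Following work on convex regularized regression \cite{DSL}, Chen, Zhang, Ji, Dong and Liu \cite{CZ2} recently proved it for partial Fourier and Hadamard matrices and for many deterministic frames. For subsampled transforms the same authors obtained a linear bound of sectional type, with a conservative constant \cite{CZ1}. For the \emph{strong} threshold of such transforms, the restricted isometry estimates of \cite{CT06,RV,HR} lose powers of $\log n$, and for the Walsh--Hadamard matrix some loss is unavoidable \cite{BLLMR}. Compositions of many random transforms reach the optimal order \cite{AR,JPSSS}, but those results do not give the Gaussian constant. The difficulty is that the weak threshold involves one convex cone, whereas the other two involve exponentially many, and the worst of them depends on the matrix.

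We prove that all these thresholds become exactly Gaussian once the columns are sampled too. Let $U$ be a deterministic $N\times N$ matrix over $\F$ with the following properties, where $L$ is a constant.
\begin{itemize}
\item[(U1)] $U^*U=NI$, and $|U_{st}|\le L$ for all $s,t$.
\item[(U2)] The matrix $W=(|U_{st}|^2-1)$ has operator norm $o(N)$. If $\F=\C$, so does $W'=(U_{st}^2)$.
\end{itemize}
Every real Hadamard matrix qualifies, since then $W=0$. So do the discrete Fourier matrix over $\C$, and the Hartley and DCT-II matrices over $\R$; for these three the norms in (U2) are at most $\sqrt{2N}$. Condition (U2) excludes, for instance, a direct sum of two blocks.

Choose uniformly a sequence $s_1,\dots,s_m$ of distinct rows, a sequence $t_1,\dots,t_n$ of distinct columns, and signs $\chi_1,\dots,\chi_n\in\{\pm1\}$, the three choices being independent. Throughout the paper,
\begin{equation}\label{eq:A}
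A_{ij}=\chi_jU_{s_it_j},\qquad m/n\to\alpha,\qquad N/n\to\infty .
\end{equation}
The signs do not affect $k_{str}$ or $k_{sec}$, so for these two thresholds $A$ is simply a random submatrix of $U$. Our main results, Theorems \ref{thm:sec}, \ref{thm:str} and \ref{thm:non}, state that in probability
\[
\boxed{\ \frac{k_{sec}(A)-\E k_{sec}(G)}{n}\to0,\qquad \frac{k_{str}(A)-\E k_{str}(G)}{n}\to0,\qquad \frac{k^+_{str}(A)-\E k^+_{str}(G)}{n}\to0.\ }
\]
Thus Theorem \ref{thm:lift} applies to $A$ up to $o(n)$, as does every other lower or upper bound for the Gaussian thresholds. To our knowledge, equality with the Gaussian strong or sectional threshold was not previously known for any subsampled transform.

The key step is a central limit theorem that holds \emph{simultaneously} for all bounded combinations of the sampled columns. We prove it by building the product of Salem--Zygmund and McLeish \cite{SZ,McL} adaptively, skipping unfavourable columns. This makes the failure probability $e^{-\omega(n)}$. Random subsets of bounded orthogonal systems were studied by Bourgain \cite{Bou}, whose $\Lambda(p)$ theorem concerns $n\le N^{1-c}$. The passage from a central limit theorem to non-convex minimization follows Montanari and Saeed \cite{MS}, including their polynomial approximation. Their subgaussian hypothesis fails here, and null vectors need not be bounded, so further work is required. For that we use a form of Maurey's empirical method (see \cite{RV}) and fourth moments of the Gram matrix, which also underlie \cite{CZ2}. In spirit, the result is an analogue over $\R$ and $\C$ of the theorem that randomly punctured low-bias codes behave like random linear codes \cite{GM}.

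Section \ref{sec:core} develops the comparison between $A$ and $G$. Sections \ref{sec:sec} and \ref{sec:str} apply it to the sectional and strong thresholds. Section \ref{sec:non} treats non-negative vectors, and Section \ref{sec:conc} discusses what remains open.

\section{Comparing the null spaces of $A$ and $G$}\label{sec:core}

\subsection{Notation and standard facts}

We let $n\to\infty$ along an arbitrary sequence, so every statement may be applied along subsequences. All sets may depend on $n$. ``W.h.p.'' means with probability tending to one. A sequence $Y_n$ is \emph{bounded in probability} if $\lim_{y\to\infty}\limsup_n\P(Y_n>y)=0$. Constants $C,C_1,\dots$ depend only on $\alpha$ and $L$ unless stated otherwise. We take $G$ independent of $A$.

For $x\in\F^d$ we use the normalized norms $|x|_p=d^{-1/p}\|x\|_p$. We put $\cS=\{w\in\F^n:|w|_1=1\}$, and $\dist$ refers to $|\cdot|_1$. For a matrix $M$ with $n$ columns, $\bar M=M/\sqrt n$. The \emph{$\rho$-grid} consists of the vectors whose entries have real and imaginary parts in $\rho\mathbb Z$. We use the following facts.

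\begin{itemize}
\item[(F1)] For an integer $r\geq1$, at most $\binom{2d+r}{r}\le(e(2d+r)/r)^r$ points $z\in\mathbb Z^d$ satisfy $\|z\|_1\le r$.

\item[(F2)] Round the real and imaginary parts of the entries of $z$ to adjacent multiples of $\rho$, independently and without bias. The result $\hat z$ satisfies
\[
|\hat z_j-z_j|\le2\rho,\qquad\E|\hat z_j|\le2|z_j|,\qquad\E|\hat z_j-z_j|^2\le\min(\rho^2,2\rho|z_j|).
\]

\item[(F3)] Let $f$ be a function of $m$ independent variables, each of which can change it by at most $B/m$. Then each of the events $\pm(f-\E f)\ge u$ has probability at most $e^{-2mu^2/B^2}$. For a $1$-Lipschitz function $f$ of $G$, the corresponding bound is $e^{-u^2/2}$. See \cite{BLMa}. Chernoff bounds remain valid for sampling without replacement \cite{Hoe}.

\item[(F4)] W.h.p.\ the extreme singular values of $G$ are $|\sqrt n\pm\sqrt m|+o(\sqrt n)$ \cite[Chapter 5]{BS}. If $\alpha<1$, then w.h.p.\ $|w|_2\le C|w|_1$ for all $w\in\ker G$.
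\end{itemize}
The last statement is Kashin's theorem \cite{Kas}. Over either field it follows from the preceding facts. Indeed, for small $\gamma$, w.h.p.\ all $m\times\lceil\gamma n\rceil$ submatrices of $G$ have singular values at least $\sqrt m/2$. The part $w'$ of a null vector $w$ formed by its $\lceil\gamma n\rceil$ largest entries then satisfies $|w'|_2\le C|w-w'|_2\le C|w|_1/\sqrt\gamma$.

Lemmas \ref{lem:clt}--\ref{lem:AtoG} hold for every $\alpha\in(0,\infty)$, and also when all signs $\chi_j$ equal $1$. Since (U1) and (U2) are preserved by transposition, we will be able to apply them to $A^T$.

\subsection{A uniform central limit theorem}

Let $\omega=(t_j,\chi_j)_{j\le n}$, and let $\E_\omega$ denote expectation given $\omega$. Let $a=(\chi_jU_{st_j})_{j\le n}$, with $s$ uniform on $[N]$. For $J\subset[n]$, let $a^J$ agree with $a$ on $J$ and have independent standard Gaussian entries elsewhere. The $t_j$ are distinct, so (U1) gives
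\begin{equation}\label{eq:iso}
\E_\omega|a^Tx|^2/n=\E_\omega|(a^J)^Tx|^2/n=|x|_2^2 .
\end{equation}
Define $\cX(J,R)=\{x\in\F^n:\ |x|_1\le R,\ |x_j|\le R\text{ for }j\notin J\}$ and
\[
\Delta(R)=\max_{J\subset[n]}\ \sup_{x\in\cX(J,R)}\Big|\E_\omega e^{\ii\re (a^Tx)/\sqrt n}-\E_\omega e^{\ii\re ((a^J)^Tx)/\sqrt n}\Big| .
\]

\begin{lemma}\label{lem:clt}
For every $R$, $\Delta(R)\to0$ in probability.
\end{lemma}

\begin{proof}
The signs can be absorbed into $x$. Fix $\eta\in(0,1)$. By \eqref{eq:iso}, both expectations are $1$-Lipschitz in $x$ for $|\cdot|_2$. Rounding towards zero, we may therefore restrict $x$ to the $\eta$-grid at a cost of $4\eta$. By (F1), this leaves at most $e^{C(R,\eta)n}$ pairs $(J,x)$.

Fix one pair. Put $f_j(s)=\re(x_jU_{st_j})/\sqrt n$, and write $\langle\cdot\rangle$ for the average over $s\in[N]$. Reveal $t_j$ for $j\in J$, and start with the function $\Pi=\Pi_0:=\exp(\ii\sum_{j\in J}f_j)$. Then reveal the remaining $t_j$ one at a time. Call $j$ \emph{good} if the current $\Pi$ satisfies
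\[
|\langle\Pi f_j\rangle|\le\eta/n,
\]
and in that case replace $\Pi$ by $\Pi(1+\ii f_j)$. Otherwise call $j$ \emph{bad} and leave $\Pi$ unchanged. At all times $|\Pi|\le B:=e^{R^2L^2/2}$.

By Parseval's identity, $\sum_t|\langle\Pi U_{\cdot t}\rangle|^2\le B^2$, and the same holds with $U$ conjugated. If $j$ is bad, one of these two coefficients at $t=t_j$ exceeds $\eta/(R\sqrt n)$ in modulus. So at most $2B^2R^2n/\eta^2$ values of $t_j$ make $j$ bad. Given the past, $j$ is therefore bad with probability at most
\[
p_n=\frac{2B^2R^2n}{\eta^2(N-n)}\to0 .
\]
More than $\eta^2n$ indices are bad with probability at most $2^np_n^{\eta^2n}$. This beats the number of pairs. Hence w.h.p.\ every pair has at most $\eta^2n$ bad indices.

Let $D$ be the set of good indices and let $\Pi$ be the final function. By construction $|\langle\Pi\rangle-\langle\Pi_0\rangle|\le\eta$. Since $\log(1+\ii f)=\ii f+f^2/2+O(|f|^3)$,
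\begin{equation}\label{eq:riesz}
\exp\Big(\ii\sum_{j\in J\cup D}f_j\Big)=\Pi\,\exp\Big(-\frac12\sum_{j\in D}f_j^2+O(n^{-1/2})\Big).
\end{equation}

Next we show that $\sum_{j\in D}f_j^2$ is nearly constant. Over $\R$ we have $nf_j^2=x_j^2+x_j^2W_{st_j}$. Over $\C$ we have $2nf_j^2=|x_j|^2+|x_j|^2W_{st_j}+\re(x_j^2W'_{st_j})$. For any coefficients with $|c_j|\le R^2$,
\[
\Big\langle\Big|\frac1n\sum_jc_jW_{\cdot t_j}\Big|^2\Big\rangle\le\frac{R^4}{n^2N}\sum_{j,j'}|(W^*W)_{t_jt_{j'}}| .
\]
The right side does not involve $(J,x)$. Its expectation is $O(1/n+\|W\|/N)=o(1)$, by Cauchy--Schwarz and the bound $\|W^*W\|_F\le\|W\|\|W\|_F\le CN\|W\|$. The same applies to $W'$. Put $\theta=1$ over $\R$, $\theta=1/2$ over $\C$, and $v=\theta\sum_{j\in D}|x_j|^2/n$. Then $\langle|\sum_{j\in D}f_j^2-v|\rangle\to0$ in probability, uniformly over the pairs.

Averaging \eqref{eq:riesz} now gives, w.h.p.\ for all pairs,
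\[
\Big|\Big\langle\exp\Big(\ii\sum_{j\in J\cup D}f_j\Big)\Big\rangle-e^{-v/2}\langle\Pi_0\rangle\Big|\le\eta+o(1).
\]
Restoring the bad indices changes the first term by at most $R\eta$, by \eqref{eq:iso}, and changes $v$ by at most $R^2\eta^2$. The two terms then become the two expectations in $\Delta(R)$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

By a diagonal argument, there are sets $\Omega_n$ with $\P(\omega\in\Omega_n)\to1$ such that, for every $R$, $\Delta(R)\to0$ uniformly on $\Omega_n$.

\subsection{Replacing the rows}

For a finite nonempty set $X\subset\F^n$ and a function $\psi:\F\to[0,\infty)$, put
\[
F_X^\psi(M)=\min_{x\in X}\frac1m\sum_{i=1}^m\psi\big((\bar Mx)_i\big).
\]
Let $A^J$ be the matrix whose $m$ rows are, given $\omega$, independent copies of $a^J$. Then $A^\emptyset$ is Gaussian, and $\tilde A:=A^{[n]}$ is the version of $A$ with rows sampled with replacement. We couple $A$ to $\tilde A$ by redrawing a row index whenever it has already been used. The expected number of redrawn rows is at most $m^2/N=o(m)$. So for bounded $\psi$, uniformly in $\omega$ and $X$,
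\begin{equation}\label{eq:couple}
\E_\omega|F^\psi_X(A)-F^\psi_X(\tilde A)|\to0 .
\end{equation}

\begin{lemma}\label{lem:swap}
Fix $R$, and let $\psi$ be continuous and constant outside a compact set. Then
\[
\E_\omega F_X^\psi(\tilde A)-\E_\omega F_X^\psi(A^J)\to0
\]
uniformly over $\omega\in\Omega_n$, $J\subset[n]$, and $X\subset\cX(J,R)$ with $|X|\le e^{Rn}$.
\end{lemma}

\begin{proof}
Fix $\vartheta>0$ and put $f=e^{-\vartheta\psi}$. The quantity $-(\vartheta m)^{-1}\log\sum_{x\in X}\prod_if((\bar Mx)_i)$ is within $Rn/(\vartheta m)$ of $F_X^\psi(M)$. It suffices to prove the lemma for this quantity and then let $\vartheta\to\infty$.

Exchange the rows one at a time, conditioning on the other rows. We must show that, uniformly over probability measures $\pi$ on $X$, the expectation
\[
\E_\omega\log\int f(a^Tx/\sqrt n)\,d\pi(x)
\]
changes by $o(1)$ when $a$ is replaced by $a^J$. The integral lies in $[\min f,1]$, where the logarithm is a uniform limit of polynomials. So it is enough to prove the same for $\E_\omega\prod_{l\le r}f(a^Tx^l/\sqrt n)$, for each fixed $r$, uniformly over $x^1,\dots,x^r\in\cX(J,R)$.

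The function $f$ is a constant plus a compactly supported continuous function. By convolution with a Fej\'er kernel, it is a uniform limit of functions $z\mapsto\int e^{\ii\re(\zeta z)}d\mu(\zeta)$, where $\mu$ is a finite complex measure on some set $\{\zeta\in\F:|\zeta|\le Z\}$. For such a function the change is at most $\|\mu\|^r\Delta(rZR)$, because $\sum_l\zeta_lx^l\in\cX(J,rZR)$. This tends to zero.
\end{proof}

The next lemma removes the boundedness of $\psi$.

\begin{lemma}\label{lem:trunc}
Let $\phi\ge0$, $\psi=\min(\phi,B)$ and $N\ge2m$. Then
\[
\E_\omega F_X^\phi(A)\le\E_\omega F_X^\psi(A)+2\max_{x\in X}\E_\omega\big(\phi(a^Tx/\sqrt n)-B\big)_+ .
\]
The same holds with $G$ and $a^\emptyset$ in place of $A$ and $a$.
\end{lemma}

\begin{proof}
Change $\psi$ to $\phi$ in one row at a time. For row $i$, let $c(x)$ be the total contribution of the other rows, let $x_0$ minimize $c$, and put $\phi_x=\phi((\bar Ax)_i)$. Then
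\[
\min_x\big[c(x)+\min(\phi_x,B)\big]=\min\Big\{\min_x[c(x)+\phi_x],\ c(x_0)+B\Big\},
\]
while $\min_x[c(x)+\phi_x]\le c(x_0)+\phi_{x_0}$. So the change raises the minimum by at most $(\phi_{x_0}-B)_+$. Given $\omega$ and the other rows, $x_0$ is fixed and $s_i$ is uniform on at least $N/2$ values. Take expectations, sum over $i$ and divide by $m$. For $G$ the rows are independent and the same argument applies.
\end{proof}

This already covers the negative Hopfield model $\min_{x\in\{\pm1\}^n}\|Ax\|_2^2$, one of the problems for which lifting was introduced \cite{StoHop}.

\begin{corollary}[Negative Hopfield ground state]
Fix $R$. Let $X\subset\{\|x\|_\infty\le R\}$ be deterministic, with $1\le|X|\le e^{Rn}$. Then
\[
\E\min_{x\in X}\|Ax\|_2^2=\E\min_{x\in X}\|Gx\|_2^2+o(n^2).
\]
\end{corollary}

\begin{proof}
Take $\phi(z)=|z|^2$, $\psi=\min(\phi,B)$ and $\omega\in\Omega_n$. By \eqref{eq:iso}, and Lemma \ref{lem:swap} for one-point sets, the last term in Lemma \ref{lem:trunc} is within $o(1)$ of its Gaussian value, which is $O(R^4/B)$. Now use \eqref{eq:couple} and Lemma \ref{lem:swap} with $J=\emptyset$, and let $B\to\infty$. The event $\omega\notin\Omega_n$ is negligible because $\E_\omega F_X^\phi(A)\le R^2$.
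\end{proof}

\subsection{Excluding spiky null vectors}

Null vectors need not have bounded entries. We show that their large entries carry little $\ell_1$ mass.

\begin{lemma}\label{lem:spread}
The quantity $\displaystyle\sup_{w\ne0}\frac{|w|_{6/5}}{|w|_1+|\bar Aw|_1}$ is bounded in probability.
\end{lemma}

\begin{proof}
We may take all signs equal to $1$. Let $H$ be the $m\times N$ matrix of selected rows of $U$, and let $T=\{t_1,\dots,t_n\}$. Define vectors in $\F^N$ by
\[
d^j=\sqrt n\,(I-H^*H/m)e_{t_j}\quad(j\le n),\qquad d^{n+i}=H^*e_i\quad(i\le m).
\]
For $w\in\F^n$, put $\tilde w=\sum_jw_je_{t_j}\in\F^N$ and $z=(w,\frac nm\bar Aw)\in\F^{n+m}$. Since $H\tilde w=Aw$,
\begin{equation}\label{eq:rep}
\tilde w=n^{-1/2}\sum_{j\le n+m}z_jd^j .
\end{equation}
Set
\[
\kappa_j=1+\frac1N\sum_{l\in[N]}|d^j_l|^4+\frac1n\sum_{l\in T}|d^j_l|^4.
\]
We will prove that w.h.p.
\begin{equation}\label{eq:claim}
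|w|_{6/5}\le\frac Cn\sum_j\kappa_j|z_j|\qquad\text{for all }w.
\end{equation}

Let us first see that this suffices. For $j>n$ we have $\kappa_j\le C$. For $j\le n$, given $\omega$, each $d^j_l$ is $\sqrt n/m$ times a sum of $m$ bounded terms, sampled without replacement from a population of mean zero. All its moments are therefore bounded. So $|\kappa|_{11}$ is bounded in probability, where $\kappa=(\kappa_j)_{j\le n}$. By H\"older's inequality,
\[
\frac1n\sum_{j\le n}\kappa_j|w_j|\le|\kappa|_{11}|w|_{11/10}\le|\kappa|_{11}|w|_1^{5/11}|w|_{6/5}^{6/11}.
\]
With \eqref{eq:claim} and Young's inequality, this gives $|w|_{6/5}\le C|\kappa|_{11}^{11/5}|w|_1+C|\bar Aw|_1$, as required.

\emph{Step 1: a counting estimate.} Condition on $H$. Let $\tau$ range over the powers of $3$ in $[1,n^{3/4}]$, and put $\rho=\tau^{4/3}\le n$. Let $\mathcal Z_\tau$ be the set of points $\hat z$ of the $\rho$-grid in $\F^{n+m}$ with $\|\hat z\|_1\le8n$. Each has at most $8n/\rho$ nonzero entries. By (F1),
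\[
\log|\mathcal Z_\tau|\le Cn\rho^{-1}\log(e\rho)\le Cn\tau^{-5/4}.
\]
For $\hat z\in\mathcal Z_\tau$, define
\[
Q(\hat z)=\Big\{l\in[N]:\ \Big|n^{-1/2}\sum_j\hat z_jd^j_l\Big|>2\tau\Big\}.
\]
This set is determined by those $t_j$ for which $\hat z_j\neq0$. Given these, the number of the other $t_j$ that fall in $Q(\hat z)$ has mean at most $\mu=(n/N)|Q(\hat z)|$. By the Chernoff bound, it exceeds $2\mu+u$ with probability at most $e^{-u}$. Take $u=\log|\mathcal Z_\tau|+n\tau^{-5/4}$, and note that $n\tau^{-5/4}\ge n^{1/16}$. A union bound shows that w.h.p.
\begin{equation}\label{eq:count}
|Q(\hat z)\cap T|\le\frac{2n}N|Q(\hat z)|+Cn\tau^{-5/4}\qquad\text{for all }\tau\text{ and all }\hat z\in\mathcal Z_\tau .
\end{equation}

\emph{Step 2: \eqref{eq:count} implies \eqref{eq:claim}.} Normalize $w$ so that $\sum_j\kappa_j|z_j|=n$, and put $\nu(\tau)=\#\{j:|w_j|>\tau\}$. For $l\in T$ we have $|d_l^j|\le n^{1/4}\kappa_j$. So \eqref{eq:rep} gives $\|w\|_\infty\le n^{3/4}$.

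Given $\tau$, round $z$ to the $\rho$-grid as in (F2), and put $h=n^{-1/2}\sum_j(\hat z_j-z_j)d^j$. Taking expectations over the rounding only,
\[
\E|h_l|^4\le\frac C{n^2}\Big[\Big(\rho\sum_j|z_j||d_l^j|^2\Big)^2+\rho^3\sum_j|z_j||d^j_l|^4\Big]\le\frac{C\rho^2}n\sum_j|z_j||d_l^j|^4 .
\]
The last step uses Cauchy--Schwarz, $\|z\|_1\le n$ and $\rho\le n$. The averages of this bound over $l\in[N]$ and over $l\in T$ are both at most $C\rho^2$. Also $\E\|\hat z\|_1\le2n$. By Markov's inequality, some rounding lies in $\mathcal Z_\tau$ and has $|h_l|>\tau$ on at most a fraction $C\rho^2/\tau^4=C\tau^{-4/3}$ of each of the sets $[N]$ and $T$.

By \eqref{eq:rep}, $Q(\hat z)=\{l:|\tilde w_l+h_l|>2\tau\}$. Hence
\[
|Q(\hat z)|\le\nu(\tau)+CN\tau^{-4/3},\qquad\nu(3\tau)\le|Q(\hat z)\cap T|+Cn\tau^{-4/3}.
\]
With \eqref{eq:count}, this gives $\nu(3\tau)\le(2n/N)\nu(\tau)+Cn\tau^{-5/4}$. Since $n/N\to0$, induction yields $\nu(\tau)\le Cn\tau^{-5/4}$ for all $\tau\geq1$. As $5/4>6/5$, it follows that $|w|_{6/5}\le C$.
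\end{proof}

\subsection{Passing from $A$ to $G$}

For a finite set $V\subset\F^n\setminus\{0\}$, put
\[
\xi_V=\min_{v\in V}\frac{\|Gv\|_2}{\|v\|_2}.
\]
This is the kind of quantity that lifting bounds from below. We call a sequence of deterministic sets $K\subset\cS$ \emph{accessible} if, for every $\eta\in(0,1)$, there are a constant $R$ and deterministic sets $V$ such that
\begin{itemize}
\item $|V|\le e^{Rn}$, and every $v\in V$ satisfies $\|v\|_\infty\le R$ and $\dist(v,K)\le\eta$;
\item $\xi_V\le\eta\sqrt n$ w.h.p.
\end{itemize}

\begin{lemma}\label{lem:AtoG}
Let $M$ be $A$ or $G$, let $c,\Lambda>0$ be constants, and let $\delta_n\to0$. Let $K\subset\cS$ be closed and deterministic, with $|w|_{6/5}\le\Lambda$ on $K$. Suppose that, with probability at least $c$, some $w\in K$ satisfies $|\bar Mw|_1\le\delta_n$. Then $K$ is accessible.
\end{lemma}

\begin{proof}
Fix $\rho\in(0,1/6)$. Let $X$ be the set of points of the $\rho$-grid within $\ell_\infty$ distance $2\rho$ of $K$. Split each $x\in X$ as $x=u+v$, where $u$ keeps the entries of modulus greater than $R$. Then $|u|_1\le(\Lambda+1)^{6/5}R^{-1/5}$. By (F1), we can fix $R\ge2$ so large that $|X|\le e^{Rn}$, that $|u|_1\le\rho$, and that at most $e^{\rho^2m}$ different vectors $u$ occur. Let $V$ be the set of all the vectors $v$. Each is within distance $3\rho$ of $K$, so $|v|_2\ge|v|_1\ge1/2$.

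\emph{Step 1: fixing the large entries.} Let $\psi(z)=\min(|z|,1)$, and take first $M=A$. By (F2), every $w\in K$ has a rounding $x\in X$ with
\[
|\bar M(x-w)|_2^2\le\rho^2\|M\|_F^2/(mn)\le C\rho^2.
\]
Using \eqref{eq:couple}, we get $F_X^\psi(\tilde A)\le C_1\rho$ with probability at least $c/2$, for large $n$. Fix $\omega\in\Omega_n$ for which the conditional probability is at least $c/4$.

Let $X_u$ be the set of $x\in X$ with large part $u$. For some $u$, the event $F^\psi_{X_u}(\tilde A)\le C_1\rho$ has conditional probability at least $(c/4)e^{-\rho^2m}$. For large $n$ this exceeds $e^{-2\rho^2m}$, so (F3) forces $\E_\omega F^\psi_{X_u}(\tilde A)\le(C_1+1)\rho$. Let $J$ be the support of $u$. Then $X_u\subset\cX(J,R)$, and Lemma \ref{lem:swap} gives $\E_\omega F^\psi_{X_u}(A^J)\le C_2\rho$, with $C_2=C_1+2$.

In $A^J(u+v)$, the vector $u$ meets only the columns in $J$, and $v$ meets only the independent Gaussian columns. Fix a favourable value $b$ of $A^Ju/\sqrt n$, and enlarge the range of $v$ to $V$. We obtain a deterministic $b\in\F^m$ with
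\begin{equation}\label{eq:b}
\E\min_{v\in V}\frac1m\sum_i\psi\big((b+\bar Gv)_i\big)\le C_2\rho .
\end{equation}
For $M=G$ the same argument gives \eqref{eq:b}, with no need for Lemma \ref{lem:swap}, since $\|G\|_F^2\le2mn$ w.h.p. Note that $C_2$ does not depend on $\rho$ or $R$.

\emph{Step 2: removing $b$.} Below, $\gamma$ denotes quantities that depend only on $\rho,\alpha,L$ and tend to $0$ with $\rho$. By \eqref{eq:b}, with probability at least $1/2$, some $v\in V$ has $|(b+\bar Gv)_i|\le\sqrt\rho$ for all $i$ outside a set $I$ of size at most $2C_2\sqrt\rho\,m$. There are at most $e^{\gamma n}$ such sets. So one fixed set $I$ works with probability at least $e^{-\gamma n}/2$.

Let $P$ be the orthogonal projection of $\F^m$ whose kernel is spanned by $b$ and the vectors $e_i$, $i\in I$. On the event just described, $\|P\bar Gv\|_2\le\sqrt{\rho m}$. Hence
\[
\P\Big(\min_{v\in V}\frac{\|PGv\|_2}{\|v\|_2}\le2\sqrt{\rho m}\Big)\ge\frac12e^{-\gamma n}.
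\]
The matrix $G-PG$ is independent of $PG$. At the minimizer above, $\|(G-PG)v\|_2^2/\|v\|_2^2$ has conditional mean at most $|I|+1$. By Markov's inequality, $\P(\xi_V\le\gamma\sqrt n)\ge e^{-\gamma n}/4$ for large $n$.

Since $\xi_V$ is $1$-Lipschitz in $G$, (F3) gives $\E\xi_V\le\gamma\sqrt n+\sqrt{2\gamma n+2\log4}$. By (F3) again, $\xi_V\le\eta\sqrt n$ w.h.p., provided that $\rho\le\eta/3$ was chosen small enough.
\end{proof}

\subsection{Passing from $G$ to $A$}

From now on $\alpha<1$. We first show that approximate null vectors of $A$ can be corrected to exact ones. Let $\Gamma$ be the least number such that every $y\in\F^m$ equals $\bar Au$ for some $u$ with $|u|_1\le\Gamma|y|_6$. We put $\Gamma=\infty$ if $A$ is not onto.

\begin{lemma}\label{lem:correct}
$\Gamma$ is bounded in probability.
\end{lemma}

\begin{proof}
By duality, $\Gamma=(m/n)\sup_{z\ne0}|z|_{6/5}/\|A^Tz/\sqrt n\|_\infty$. Suppose the lemma fails. Then along a subsequence there are $c>0$ and $\delta_n\to0$ such that, with probability at least $c$, some $z\in\F^m$ with $|z|_1=1$ satisfies
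\[
|A^Tz/\sqrt m|_1\le\delta_n|z|_{6/5}.
\]
Up to the signs of its rows, $A^T$ is a matrix of the form \eqref{eq:A} built from $U^T$, with aspect ratio $1/\alpha$ and all column signs equal to $1$. By Lemma \ref{lem:spread}, there is a constant $\Lambda$ such that, with probability at least $c/2$, this $z$ also satisfies $|z|_{6/5}\le\Lambda$.

Apply Lemma \ref{lem:AtoG} to $A^T$ and the set $\{z:|z|_1=1,\ |z|_{6/5}\le\Lambda\}$. It shows that, for every $\eta>0$, an $n\times m$ Gaussian matrix w.h.p.\ has smallest singular value at most $\eta\sqrt m$. This contradicts (F4).
\end{proof}

\begin{lemma}\label{lem:GtoA}
If $K$ is accessible, then $\dist(K,\ker G)\to0$ and $\dist(K,\ker A)\to0$ in probability.
\end{lemma}

\begin{proof}
Fix a small $\eta$, take the corresponding set $V$, and let $v_G$ attain $\xi_V$. By (F4), w.h.p.\ the orthogonal projection $w$ of $v_G$ onto $\ker G$ satisfies $|w-v_G|_2\le C\eta|v_G|_2$, and
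\[
(1-C\eta)|v_G|_2\le|w|_2\le C|w|_1\le C(2+C\eta|v_G|_2).
\]
For small $\eta$ we conclude that w.h.p.
\begin{equation}\label{eq:vG}
|v_G|_2\le C_3,\qquad|\bar Gv_G|_2\le C\eta,\qquad\dist(K,\ker G)\le C\eta .
\end{equation}
This proves the statement about $G$.

For $A$, consider the following set, which depends only on $\omega$:
\[
V'=\{v\in V:\ \E_\omega|a^Tv/\sqrt n|^{12}\le\eta^{-1/2}\}.
\]
For a fixed $v$ with $|v|_2\le C_3$, Khintchine's inequality for the signs $\chi_j$ gives $\E|a^Tv/\sqrt n|^{12}\le C$. Since $v_G$ is independent of $\omega$, we get $\P(v_G\notin V')\le C\sqrt\eta+o(1)$. So, outside an event of probability $C\sqrt\eta+o(1)$, the choice $\omega$ has two properties. It lies in $\Omega_n$. And, with conditional probability at least $1/2$, both $v_G\in V'$ and \eqref{eq:vG} hold. Fix such an $\omega$.

Put $\phi(z)=|z|^6$ and $\psi=\min(\phi,1/\eta)$. Then $\psi(z)\le|z|^2/\eta$, so $F^\psi_{V'}(G)\le C\eta$ with conditional probability at least $1/2$. By (F3), $\E_\omega F^\psi_{V'}(G)\le C\eta+o(1)$. Lemma \ref{lem:swap} with $J=\emptyset$, and \eqref{eq:couple}, give the same bound for $A$. Since $(\phi(z)-1/\eta)_+\le\eta|z|^{12}$, Lemma \ref{lem:trunc} yields
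\[
\E_\omega\min_{v\in V'}|\bar Av|_6^6\le C\eta+2\sqrt\eta+o(1).
\]
Therefore, with probability at least $1-C\eta^{1/4}-o(1)$, some $v\in V$ has $|\bar Av|_6\le\eta^{1/24}$. In that case $\dist(K,\ker A)\le\eta+\Gamma\eta^{1/24}$. Apply Lemma \ref{lem:correct} and let $\eta\to0$.
\end{proof}

The following theorem collects the results of this section. It assumes neither convexity nor symmetry of $K$ or $\Phi$.

\begin{theorem}[Universality of the null space]\label{thm:null}
Assume (U1), (U2) and \eqref{eq:A}, with $\alpha\in(0,1)$.
\begin{enumerate}
\item Let $K\subset\cS$ be closed deterministic sets. Suppose that $\P(K\cap\ker M\ne\emptyset)$ is bounded away from zero, for $M=A$ or for $M=G$. Then both $\dist(K,\ker A)$ and $\dist(K,\ker G)$ tend to zero in probability.
\item Let $\Phi:\cS\to\R$ be deterministic functions that are $1$-Lipschitz for $|\cdot|_1$. Put $Z(M)=\max_{w\in\cS\cap\ker M}\Phi(w)$, and let $\lambda_n$ be a median of $Z(G)$. Then both $Z(A)-\lambda_n$ and $Z(G)-\lambda_n$ tend to zero in probability.
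\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:spread} or (F4), the hypothesis of part 1 still holds after intersecting $K$ with $\{|w|_{6/5}\le\Lambda\}$, for a large constant $\Lambda$. Lemmas \ref{lem:AtoG} and \ref{lem:GtoA} then give part 1.

For part 2, note that a null vector within $\epsilon<1$ of $K$ is, after normalization to $\cS$, within $2\epsilon$ of $K$. Part 1 with $K=\{\Phi\ge\lambda_n\}$ thus shows that w.h.p.\ $Z(A)$ and $Z(G)$ are at least $\lambda_n-\epsilon$, for every $\epsilon>0$.

Now let $M$ be $A$ or $G$, and suppose that $\P(Z(M)\ge\lambda_n+\epsilon)$ is bounded away from zero along a subsequence. Part 1 with $K=\{\Phi\ge\lambda_n+\epsilon\}$ gives $Z(G)\ge\lambda_n+\epsilon/2$ w.h.p.\ along that subsequence. This is impossible, since $\lambda_n$ is a median.
\end{proof}

\section{Transferring the $\ell_1$-minimization sectional threshold}\label{sec:sec}

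For $0\le k\le n$, put
\[
Z_k(M)=\max_{w\in\cS\cap\ker M}\frac1n\sum_{j\le k}|w_j|,\qquad z_k=\E Z_k(G).
\]
The null space property \cite[Theorem 4.4]{FR} says that $k\le k_{sec}(M)$ if and only if $Z_k(M)<1/2$. The function being maximized is $1$-Lipschitz and takes values in $[0,1]$. So Theorem \ref{thm:null} gives, for every sequence $k=k(n)$,
\begin{equation}\label{eq:Zk}
Z_k(A)-z_k\to0\quad\text{and}\quad Z_k(G)-z_k\to0\quad\text{in probability}.
\end{equation}

It remains to check that $z_k$ does not stay near $1/2$ over a long range of $k$. Take a maximizer for $Z_k(G)$, and add to $[k]$ a uniformly random set of $l$ further indices. On average these carry a fraction $l/(n-k)$ of the remaining mass. The columns of $G$ are exchangeable, so
\begin{equation}\label{eq:grow}
z_{k+l}\ge z_k+\frac ln(1-z_k)\qquad(k+l\le n).
\end{equation}

\begin{theorem}[Sectional threshold, exact universality]\label{thm:sec}
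Assume (U1), (U2) and \eqref{eq:A}, with $\alpha\in(0,1)$. Then $(k_{sec}(A)-\E k_{sec}(G))/n\to0$ in probability. The same holds with $G$ in place of $A$.
\end{theorem}

\begin{proof}
Let $k_n$ be the largest $k$ with $z_k\le1/2$. Fix $\epsilon\in(0,1)$ and put $l=\lceil\epsilon n\rceil$. By \eqref{eq:grow},
\[
z_{k_n-l}\le\frac{1-\epsilon}2,\qquad z_{k_n+1+l}\ge\frac{1+\epsilon}2,
\]
whenever these indices lie in $[0,n]$. By \eqref{eq:Zk}, w.h.p.\ $k_n-l\le k_{sec}(M)\le k_n+l$ for both $M=A$ and $M=G$. If an index is out of range, the corresponding inequality is trivial. Since $\epsilon$ is arbitrary, we also get $\E k_{sec}(G)=k_n+o(n)$.
\end{proof}

\section{Transferring the $\ell_1$-minimization strong threshold}\label{sec:str}

Now define $Z_k(M)$ and $z_k$ using the $k$ largest of the numbers $|w_j|$ instead of the first $k$. Then $k\le k_{str}(M)$ if and only if $Z_k(M)<1/2$ \cite[Theorem 4.5]{FR}. The function being maximized is again $1$-Lipschitz, so \eqref{eq:Zk} holds. The next $l$ largest entries carry at least a fraction $l/(n-k)$ of the remaining mass, so \eqref{eq:grow} holds too.

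\begin{theorem}[Strong threshold, exact universality]\label{thm:str}
Assume (U1), (U2) and \eqref{eq:A}, with $\alpha\in(0,1)$. Then $(k_{str}(A)-\E k_{str}(G))/n\to0$ in probability. The same holds with $G$ in place of $A$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:sec} used only the null space property, \eqref{eq:Zk} and \eqref{eq:grow}.
\end{proof}

\begin{corollary}[Transforms of linear length]\label{cor:fast}
For all $\alpha,\epsilon\in(0,1)$ there is a constant $C=C(\alpha,\epsilon)$ with the following property. Let $n\ge C$, $m=\lfloor\alpha n\rfloor$ and $N\ge Cn$. Let $A$ be a uniformly random $m\times n$ submatrix of any real Hadamard matrix of order $N$, or of the Fourier matrix of order $N$. Then
\[
\P\big(|k_{str}(A)-\E k_{str}(G)|\le\epsilon n\big)\ge1-\epsilon,
\]
where $G$ is real in the first case and complex in the second.
\end{corollary}

\begin{proof}
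Counterexamples for $C=1,2,\dots$ would form a sequence that contradicts Theorem \ref{thm:str}.
\end{proof}

Take the Walsh--Hadamard or Fourier matrix, with $N$ the first power of two above $Cn$. Then $A$ can be applied in $O(n\log n)$ operations. The order of its rows and columns does not affect $k_{str}$, so $2N=O(n)$ bits specify it. Table \ref{tab} lists some of the lower bounds that now apply to $A$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\alpha$&0.1&0.3&0.5&0.7&0.9\\\hline
$k_{sec}/n$&0.0115&0.0491&0.1045&0.1832&0.3113\\
$k_{str}/n$&0.00492&0.02154&0.04645&0.08298&0.1443\\
$k^+_{str}/n$&0.0060&0.0291&0.0680&0.1323&0.2577\\\hline
\end{tabular}
\caption{Lifted lower bounds over $\R$, as evaluated numerically in \cite{Sto13} (not recomputed here). By Theorems \ref{thm:sec}--\ref{thm:non}, they carry over asymptotically from $G$ to $A$.}\label{tab}
\end{table}

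We close this section with two limits to universality. The columns must be sampled, and the restricted isometry constants can be far from Gaussian. The subspace construction below is the one behind the lower bound of \cite{BLLMR}, and part 1 is in essence known.

\begin{proposition}\label{prop:walsh}
Let $U_{st}=(-1)^{s\cdot t}$, for $s,t\in\{0,1\}^{\log_2N}$, be the Walsh--Hadamard matrix. Let $\alpha\in(0,1)$.
\begin{enumerate}
\item If all columns are kept, so that $n=N$, then $k_{str}=o(n)$ for every choice of the $m$ rows.
\item Let $A$ be as in \eqref{eq:A} with $N=n^{1+o(1)}$, and fix $\gamma>0$. Then w.h.p.\ some $\gamma n$-sparse $x\neq0$ satisfies $\|Ax\|_2^2\ge(1-o(1))n\|x\|_2^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $d$. For large $N$, every set $S$ of row indices of density $\theta\geq N^{-o(1)}$ contains a binary affine subspace of dimension $d$. Indeed, by averaging, $S\cap(S+h)$ has density at least $\theta^2/2$ for some $h\ne0$. Pass to the quotient by $h$ and repeat. If $y$ is the indicator of such a subspace, then $U^Ty$ has $N/2^d$ nonzero entries, all of modulus $2^d$.

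For part 1, take the subspace among the unselected rows. Then $U^Ty$ is a null vector, so $k_{str}\le n/2^d$.

For part 2, take it among the selected rows, with $2^{-d}<\gamma$, and regard $y$ as a vector in $\R^m$. W.h.p.\ $x=A^Ty$ has $(1+o(1))n/2^d$ nonzero entries, so $\|x\|_2^2=(1+o(1))2^dn$. Finally, $\|Ax\|_2\ge y^TAx/\|y\|_2=\|x\|_2^2/2^{d/2}$.
\end{proof}

\noindent\textbf{Remark.} In part 2, each column of $A$ has squared norm $m$. So every rescaling of $A$ has restricted isometry constant of order $\gamma n$ at least $(1-\alpha)/(1+\alpha)-o(1)$, however small $\gamma$ is. For $G/\sqrt m$ this constant tends to zero with $\gamma$.

\section{Non-negative $x$}\label{sec:non}

Let $\F=\R$, and put
\[
K_k=\Big\{w\in\cS:\ \sum_jw_j\le0,\ \ \#\{j:w_j<0\}\le k\Big\}.
\]
Then $k^+_{str}(M)<k$ if and only if $\ker M$ meets $K_k$. In one direction, normalize $x'-x$, where $x'$ is a competing solution. In the other, take $x$ and $x'$ to be the negative and positive parts of $w$.

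The number of negative entries is not a continuous function of $w$, so part 2 of Theorem \ref{thm:null} does not apply directly. We first move a Gaussian null vector well inside a slightly larger set.

\begin{lemma}\label{lem:push}
Fix $0<\epsilon<\min(\alpha,1-\alpha)/2$ and put $d=\lceil\epsilon n\rceil$. Let $k=k(n)$. Suppose that $\P(K_k\cap\ker M\neq\emptyset)$ is bounded away from zero, for $M=A$ or for $M=G$. Then w.h.p.\ both $\ker A$ and $\ker G$ meet $K_{k+5d}$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $\epsilon$. A $q\times p$ Gaussian matrix with $p\ge q\geq2$ has smallest singular value below $u$ with probability at most $(eu\sqrt p/(p-q+1))^{p-q+1}$ \cite[Proposition A.3]{HMT}. For a set $Q$ of $m+d$ columns, let $\pi_Q$ be the projection of the all-ones vector of $\R^Q$ onto $\ker G_Q$. Then $\|\pi_Q\|_2^2/(m+d)$ has the Beta$(d/2,m/2)$ law, so it is below $\sigma^2$ with probability at most $C^n\sigma^d$.

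Take a union bound over all sets of columns, with $\sigma>0$ a small constant. W.h.p.\ the following hold:
\begin{itemize}
\item every submatrix of $G$ formed by $m-d$ or $m+d$ columns has smallest singular value at least $\sigma\sqrt n$;
\item $\|\pi_Q\|_2\ge\sigma\sqrt m$ for every $Q$, and $\|G\|\le3\sqrt n$.
\end{itemize}

By Theorem \ref{thm:null}, w.h.p.\ there is $w\in\ker G$ with $\dist(w,K_k)=o(1)$. Let $T$ index its $m-d$ entries of largest modulus, and put $\tau=\min_{j\in T}|w_j|$. From $G_Tw_T=-G_{T^c}w_{T^c}$ we get $1/2\le|w|_2\le(1+3/\sigma)\tau$. So $\tau\ge\tau_0$ for a constant $\tau_0>0$.

Add any $2d$ indices to $T$ to obtain a set $Q$ of size $m+d$. Define $z\in\ker G$ by
\[
z_{Q^c}=\mathbf 1,\qquad z_Q=-G_Q^\dagger G_{Q^c}\mathbf 1+c\,\pi_Q,
\]
where $\dagger$ denotes the pseudoinverse and $c$ is chosen so that $\sum_jz_j=-n$. The entries of $\pi_Q$ sum to $\|\pi_Q\|_2^2$, so the bounds above give $|z|_2\le C$.

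Choose a constant $\mu\in(0,\tau_0]$ so small that $\mu|z|_1\le1/2$ and at most $d$ indices have $\mu|z_j|>\tau_0/2$. Put $w'=w+\mu z$. The inequality $w'_j<\mu/2$ can hold only if $j\in Q\setminus T$, or $\mu|z_j|>\tau_0/2$, or $w_j<-\mu/2$. These cases cover at most $2d$, $d$ and $k+o(n)$ indices respectively. Moreover, $\sum_jw'_j\le-\mu n+o(n)$ and $|w'|_1\le2$. After normalizing $w'$, we see that w.h.p.\ $\ker G$ meets the deterministic set
\[
K'=\Big\{w\in\cS:\ \sum_jw_j\le-\mu n/4,\ \ \#\{j:w_j<\mu/4\}\le k+4d\Big\}.
\]
By Theorem \ref{thm:null}, $\dist(K',\ker A)\to0$ in probability. Any vector at distance $o(1)$ from $K'$ has negative sum and at most $k+5d$ negative entries. This proves the lemma for both matrices.
\end{proof}

\begin{theorem}[Strong threshold for non-negative $x$, exact universality]\label{thm:non}
Let $\F=\R$. Assume (U1), (U2) and \eqref{eq:A}, with $\alpha\in(0,1)$. Then $(k^+_{str}(A)-\E k^+_{str}(G))/n\to0$ in probability. The same holds with $G$ in place of $A$.
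\end{theorem}

\begin{proof}
Let $k_n$ be an integer median of $k^+_{str}(G)$, and let $M$ be $A$ or $G$. Lemma \ref{lem:push} with $k=k_n+1$ gives $k^+_{str}(M)\le k_n+5d$ w.h.p.

Suppose that $\P(k^+_{str}(M)<k_n-5d)$ were bounded away from zero along a subsequence. Lemma \ref{lem:push} would then give $k^+_{str}(G)<k_n$ w.h.p.\ along it, which is impossible. So $|k^+_{str}(M)-k_n|\le5\lceil\epsilon n\rceil$ w.h.p., for every small $\epsilon$. In particular, $\E k^+_{str}(G)=k_n+o(n)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the three thresholds studied in \cite{Sto13} are not special to Gaussian matrices, or to matrices with independent entries. Random submatrices of the standard fast transforms have the same strong and sectional thresholds. In the real case, with random column signs, they also have the same non-negative strong threshold. The comparison is two-sided and does not use the values of the Gaussian thresholds. Any further progress on those values, by higher levels of lifting or by upper bounds such as those of \cite{StoUp}, therefore applies to these matrices at once. Theorem \ref{thm:null} does the same for every other $|\cdot|_1$-Lipschitz maximization over the null space.

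Several questions remain. We have not evaluated the Gaussian thresholds. Our probabilities tend to one, but we have not shown that they do so exponentially fast. The constant in Corollary \ref{cor:fast} is not explicit. Finally, for the Walsh--Hadamard matrix the strong threshold is $o(n)$ at $n/N=1$ and becomes Gaussian as $n/N\to0$. It would be interesting to know whether it already equals the Gaussian one at some positive value of $n/N$.

\begin{thebibliography}{99}\small
\bibitem{AR} N. Ailon and H. Rauhut. Fast and RIP-optimal transforms. \emph{Discrete Comput. Geom.} 52, 2014.
\bibitem{BS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. \emph{FOCS}, 2019.
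\bibitem{BLMa} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Bou} J. Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. \emph{Acta Math.} 162, 1989.
\bibitem{CT05} E. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{CT06} E. Cand\`es and T. Tao. Near-optimal signal recovery from random projections: universal encoding strategies? \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{CZ1} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A linear sparsity guarantee on random supports for subsampled unitary matrices. arXiv:2612.01557.
\bibitem{CZ2} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.
\bibitem{Don06} D. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. \emph{Discrete Comput. Geom.} 35, 2006.
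\bibitem{DT05} D. Donoho and J. Tanner. Neighborliness of randomly projected simplices in high dimensions. \emph{Proc. Natl. Acad. Sci. USA} 102, 2005.
\bibitem{DT09} D. Donoho and J. Tanner. Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. \emph{Phil. Trans. R. Soc. A} 367, 2009.
\bibitem{DSL} R. Dudeja, S. Sen and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. \emph{IEEE Trans. Inform. Theory} 70, 2024.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GM} V. Guruswami and J. Mosheiff. Punctured low-bias codes behave like random linear codes. \emph{FOCS}, 2022.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.} 53, 2011.
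\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{JPSSS} V. Jain, N. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{Kas} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{McL} D. L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 1974.
\bibitem{MS} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022; arXiv:2202.08832.
\bibitem{OT} S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7, 2018.
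\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
\bibitem{SZ} R. Salem and A. Zygmund. On lacunary trigonometric series. \emph{Proc. Natl. Acad. Sci. USA} 33, 1947.
\bibitem{Sto09} M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.
\bibitem{Sto13} M. Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770.
\bibitem{StoUp} M. Stojnic. Upper-bounding $\ell_1$-optimization sectional thresholds. arXiv:1306.3778.
\bibitem{StoHop} M. Stojnic. Lifting/lowering Hopfield models ground state energies. arXiv preprint, 2013.
\bibitem{Sto23} M. Stojnic. Fully lifted random duality theory. arXiv:2312.00070.
\end{thebibliography}

\end{document}
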